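\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\RH}{\mathrm{RH}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight Bounds on the Value of Adaptivity\\ in Robust Parallel Machine Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler who assigns tasks to machines before their durations are known may have to promise a longer makespan than one who has perfect hindsight. The ratio of the two promises limits what any adaptive policy can gain. Cohen, Postek and Shtern bounded this ratio for two machines under a budgeted uncertainty set with proportional deviations. In this paper, we find its exact worst case for every number $m$ of identical machines. If each duration can vary by a factor of at most $1+\alpha$, the ratio is at most $m(1+\alpha)/(m+\alpha)$ under every convex uncertainty set, and budgeted sets already approach this value. The guarantee is achieved by scheduling for one explicit scenario, and it extends to job shops and resource-constrained projects. For two machines, we also strengthen the earlier instance-dependent bound under its own assumptions. Finally, for budgeted sets with arbitrary deviations, we give the exact worst-case ratio for every $m$ and every budget.
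\end{abstract}

\section{Introduction}\label{sec:intro}

In Parallel Machine Scheduling (PMS), task durations are often uncertain when a completion date has to be quoted. The simplest robust plan is a Static Allocation (SA), which fixes the machine of each task in advance. An Adaptive Robust (AR) policy reacts to the durations observed so far. It can promise a shorter makespan, but it is harder to compute and to operate, so one would like to know beforehand how much it can save.

No policy can do better than Perfect Hindsight (PH), which sees all durations before it allocates the tasks. The saving is therefore limited by the ratio $\SA/\PH$ of worst-case makespans. \citet{cohen2021} studied this ratio for $n$ tasks on two machines, when each task can overrun its nominal duration by a fraction $\alpha$ and the overruns share a budget $\Gamma$. Their Theorem~1 states that
\begin{equation}\label{eq:cps}
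\frac{\SA}{\PH}\le\frac{1+\alpha\theta}{1+\alpha\Gamma/n},
\end{equation}
where $\theta\le1$ is the largest share of a machine's load that is due to its $\Gamma$ longest tasks, in a nominally optimal allocation.

Inequality \eqref{eq:cps} does not settle how large the ratio can be. Adding negligible tasks drives its denominator to one, although the problem hardly changes, and its right-hand side can approach the trivial bound $1+\alpha$. It also does not cover more machines, non-proportional deviations, or other uncertainty sets. We address all of these points. The following table lists our bounds.

\begin{center}
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{lcc}
Uncertainty set & Machines & Bound on $\SA/\PH$\\ \hline
Convex, relative deviations at most $\alpha$ & $m$ & $\dfrac{m(1+\alpha)}{m+\alpha}$\\
Budgeted, proportional deviations & $2$ & $\dfrac{1+\alpha\theta}{1+\alpha\max\{\Gamma/n,\ \theta^2/(1+\theta)\}}$\\
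Budgeted, arbitrary deviations & $m$ & $1+\dfrac{m-1}{m}\,\displaystyle\min_{K\in\mathbb Z_{\ge0}}\dfrac{\max\{\Gamma,Km+1\}}{K+1}$\\[6pt] \hline
\end{tabular}
\end{center}

We make three contributions.
\begin{enumerate}
\item We prove that the exact worst-case ratio for given $m$ and $\alpha$ is $m(1+\alpha)/(m+\alpha)$. For $m=2$ and $\alpha=1$ this is $4/3$, whereas the right-hand side of \eqref{eq:cps} can approach $2$. The proof constructs a single scenario that predicts the worst-case makespan of \emph{every} allocation within this factor. It also allows precedence and resource constraints.
\item In the setting of \eqref{eq:cps}, we show that $\Gamma/n$ can be replaced by $\max\{\Gamma/n,\theta^2/(1+\theta)\}$. The new term is the best possible function of $\theta$ alone.
\item We remove every restriction on the size of the deviations and find the exact worst-case ratio as a function of $m$ and $\Gamma$. For example, it is $2-1/m$ when $\Gamma=1$, and $7/4$ when $m=\Gamma=2$.
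\end{enumerate}

Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:notation} sets up the model. Section~\ref{sec:bounds} presents the bounds and their tightness. Sections~\ref{sec:insights} and~\ref{sec:future} give practical consequences and open questions. The proofs are in Appendix~\ref{app:proofs}.

\section{Literature review}\label{sec:lit}

Three lines of research are related to ours: the computation of static robust schedules, their comparison with hindsight, and the general theory of static approximations in robust optimization.

\subsection{Static robust PMS}

The budgeted uncertainty set is due to \citet{bertsimas2004}. For makespan minimization under budgeted uncertainty, \citet{bougeret2019} gave approximation algorithms, and \citet{bougeret2021} gave an efficient approximation scheme for identical machines. More recently, \citet{alghouass2026} constructed allocations that are good both in a predicted scenario and in the worst case. The worst-case benchmark in these papers is the best static allocation. We ask how far that benchmark lies from perfect hindsight.

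\subsection{Comparisons with hindsight}

Our starting point is \citet{cohen2021}, whose model and terminology we adopt. They obtain \eqref{eq:cps} by bounding $\SA$ with a nominally optimal allocation, and $\PH$ with the scenario that spreads the budget evenly. We reuse their argument wherever $\Gamma/n$ appears in our bounds. We know of no later improvement of \eqref{eq:cps}.

\citet{chaubey2015} compare a fixed allocation with the optimum of each scenario separately, when each duration lies in an interval whose endpoints have ratio $\kappa=1+\alpha$. They give a lower bound of $m\kappa/(m+\kappa-1)$ on the competitive ratio and an upper bound of $2m\kappa/(m+2\kappa-1)$. Their lower bound is the constant of our Theorem~\ref{thm:convex}. It comes from inflating identical tasks on one machine, an idea that we use in Proposition~\ref{prop:tight}. What we add is a matching upper bound on $\SA/\PH$ for convex sets. The example in Section~\ref{sec:convex} shows that no such matching bound holds scenario by scenario.

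Our tight instances also use the list scheduling bound of \citet{graham1969} and the largest possible optimal makespan of tasks with bounded individual and total length. \citet{li2023} determined the latter quantity in the language of fair division. We include a short proof of the form that we need.

\subsection{Adjustable robust optimization}

Adjustable robust optimization was introduced by \citet{bental2004}, and \citet{bertsimas2010} bounded the loss of static solutions in two-stage problems through the geometry of the uncertainty set. Two earlier ideas are close to our method. One is to replace an uncertainty set by an optimized representative scenario, as \citet{goerigk2018} does for finite sets. The other, from \citet{bental2020}, is to bound the total excess of every point of the set over a multiple of one fixed point. Our Lemma~\ref{lem:scenario} is an inequality of the second type. Its particular choice of the point is what gives exact constants.

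\section{Notation and definitions}\label{sec:notation}

The tasks $[n]=\{1,\dots,n\}$ are processed without preemption on $m\ge2$ identical machines. The duration vector $d$ belongs to a compact set $U\subseteq\mathbb R^n_{\ge0}$ that contains a nonzero vector. We write $x^+=\max\{x,0\}$. For $S\subseteq[n]$, let
\[
d(S)=\sum_{i\in S}d_i,\qquad f(S)=\max_{d\in U}d(S),\qquad S^c=[n]\setminus S.
\]
An \emph{allocation} is a partition $J=(J_1,\dots,J_m)$ of $[n]$, with empty parts allowed. Its makespan is $C(J,d)=\max_j d(J_j)$, and $\OPT(d)=\min_J C(J,d)$. The two values that we compare are
\[
\SA=\min_J\max_{d\in U}C(J,d)=\min_J\max_j f(J_j),\qquad \PH=\max_{d\in U}\OPT(d).
\]
Since some machine carries at least the average load,
\begin{equation}\label{eq:volume}
f([n])\le m\,\PH .
\end{equation}

A policy is \emph{non-idling} if it starts a waiting task whenever a machine is free. We denote by $\AR$ the best worst-case makespan of such a policy that uses only past observations. We write $\SL$ for the best worst-case makespan of a Static List policy, which starts the tasks in a fixed order. Finally, $\RH$ is the largest worst-case makespan of any non-idling policy, so it covers rolling-horizon implementations. Then
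\begin{equation}\label{eq:graham}
\PH\le\AR\le\SL\le\RH\le\max_{d\in U}\Big\{\frac{d([n])}{m}+\max_i d_i\Big\}.
\end{equation}
The last inequality holds because all machines are busy until the task that finishes last has started \citep{graham1969}.

We consider the following classes of uncertainty sets.

\begin{assumption}\label{ass:convex}
The set $U$ is compact and convex, and there are $a\in\mathbb R^n_{>0}$ and $\alpha>0$ such that $a_i\le d_i\le(1+\alpha)a_i$ for all $d\in U$ and $i\in[n]$.
\end{assumption}

\begin{assumption}\label{ass:budget}
There are $a,b\in\mathbb R^n_{\ge0}$ and a real number $\Gamma>0$ such that
\[
U=\{(a_i+b_iu_i)_{i\in[n]}:u\in Z_\Gamma\},\qquad Z_\Gamma=\Big\{u\in[0,1]^n:\sum_i u_i\le\Gamma\Big\}.
\]
\end{assumption}

\begin{assumption}\label{ass:prop}
Assumption~\ref{ass:budget} holds with $a\in\mathbb R^n_{>0}$, $\Gamma\le n$, and $b=\alpha a$ for some $\alpha>0$.
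\end{assumption}

Assumption~\ref{ass:prop} is the setting of \citet{cohen2021}, who write $d^0$ and $\bar d$ for $a$ and $b$. It implies both of the other assumptions.

\section{Performance bounds for static allocations}\label{sec:bounds}

Section~\ref{sec:convex} bounds $\SA/\PH$ in terms of $m$ and $\alpha$. Section~\ref{sec:two} refines the bound for two machines, and Section~\ref{sec:budget} bounds the ratio in terms of $m$ and $\Gamma$. Section~\ref{sec:prec} treats precedence and resource constraints.

\subsection{A tight bound under convex uncertainty sets}\label{sec:convex}

To bound $\PH$ from below, we look for one scenario that penalizes every allocation with a bad worst case. Under Assumption~\ref{ass:convex}, let
\[
Z=\{u:(a_i(1+\alpha u_i))_{i\in[n]}\in U\}\subseteq[0,1]^n .
\]
Given $\lambda>0$ and $s\in\mathbb R$, define
\begin{equation}\label{eq:scenario}
\omega(x)=\min\{1,(1+s-\lambda x)^+\},\qquad
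v\in\operatorname*{argmax}_{u\in Z}\sum_{i=1}^n a_i\int_0^{u_i}\omega(x)\,dx,\qquad
d^*_i=a_i(1+\alpha v_i).
\end{equation}
This is a separable concave maximization problem, in which lengthening a task brings diminishing returns. Its optimality condition limits the total amount by which any other scenario can exceed $\lambda d^*$. This leads to our main result.

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{ass:convex} hold, and put $\rho=m(1+\alpha)/(m+\alpha)$. Let $d^*\in U$ be given by \eqref{eq:scenario} with $\lambda=m^2(1+\alpha)/(m+\alpha)^2$ and $s=(1-\lambda)/\alpha$. Then every allocation $J$ satisfies
\[
\max_{d\in U}C(J,d)\le\rho\,C(J,d^*).
\]
In particular,
\[
\frac{\SA}{\PH}\le\frac{m(1+\alpha)}{m+\alpha}.
\]
\end{theorem}

The theorem is constructive. Any $r$-approximate solution of the deterministic problem with durations $d^*$ has worst-case makespan at most $r\rho\,\PH$.

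The constant $\rho$ cannot be lowered, even under Assumption~\ref{ass:prop}. In fact, we obtain the exact worst case for each relative budget.

\begin{prop}\label{prop:tight}
Fix $m\ge2$, $\alpha>0$ and $\gamma\in(0,1]$. Over all instances that satisfy Assumption~\ref{ass:prop} with $\Gamma=\gamma n$,
\[
\sup\frac{\SA}{\PH}=\sup\frac{\SA}{\AR}=\sup\frac{\SA}{\SL}=\sup\frac{\SA}{\RH}
=\frac{1+\alpha}{1+\alpha\max\{\gamma,1/m\}}.
\]
\end{prop}

Convexity cannot be dropped from Theorem~\ref{thm:convex}. Take $m=2$, $\alpha=1$, $a=(2,2,1)$ and $U=\{(4,2,2),(2,4,2)\}$. Both scenarios have optimal makespan $4$, while any two tasks have worst-case total duration $6$. Hence $\SA/\PH=3/2>4/3=\rho$.

\subsection{An instance-dependent bound for two machines}\label{sec:two}

When $\theta$ is small, \eqref{eq:cps} is lower than the constant $\rho$. It is therefore useful to have a bound that retains $\theta$. We obtain one by applying \eqref{eq:scenario} with parameters that depend on the gap between $\SA$ and the nominal optimum.

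\begin{theorem}\label{thm:two}
Let $m=2$ and let Assumption~\ref{ass:prop} hold. Let $(J_1,J_2)$ be optimal for the nominal durations $a$, and put
\[
\theta=\max_{j:\,J_j\ne\emptyset}\ \max_{u\in Z_\Gamma}\ \frac{\sum_{i\in J_j}a_iu_i}{a(J_j)}.
\]
Then
\[
\frac{\SA}{\PH}\le\frac{1+\alpha\theta}{1+\alpha\max\left\{\dfrac{\Gamma}{n},\ \dfrac{\theta^2}{1+\theta}\right\}}.
\]
\end{theorem}

The assumptions and the parameter $\theta$ are those of \eqref{eq:cps}. Thus Theorem~\ref{thm:two} is never weaker than \eqref{eq:cps}, and it is strictly stronger whenever $\theta^2/(1+\theta)>\Gamma/n$. The next result shows that the new term is the best one that does not depend on $\alpha$.

\begin{prop}\label{prop:theta}
For every rational $\theta\in(0,1)$ and every $h>\theta^2/(1+\theta)$, there is a two-machine instance that satisfies Assumption~\ref{ass:prop} for some $\alpha>0$, has this value of $\theta$, and has $\SA/\PH>(1+\alpha\theta)/(1+\alpha h)$.
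\end{prop}

\subsection{A tight bound under general budgeted uncertainty sets}\label{sec:budget}

If some task can overrun by much more than its nominal duration, then $\alpha$ is large and $\rho$ is close to $m$. A small budget still keeps the ratio low. For integers $K\ge0$, define
\[
c_K=\frac{\max\{\Gamma,\,Km+1\}}{K+1},\qquad c(m,\Gamma)=\min_{K\ge0}c_K .
\]
The sequence $(Km+1)/(K+1)$ starts at $1$ and increases strictly towards $m$. Hence the minimum exists, and $1\le c(m,\Gamma)<m$.

The formula comes from the pigeonhole principle. No scenario can make $Km+1$ tasks longer than $\PH/(K+1)$, since $K+1$ of them would share a machine. We first allocate the $Km$ tasks that reach this length with the least budget. We then insert the others greedily, in nondecreasing order of deviation.

\begin{theorem}\label{thm:budget}
Under Assumption~\ref{ass:budget},
\[
\frac{\SA}{\PH}\le1+\Big(1-\frac1m\Big)c(m,\Gamma).
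\]
For every $m\ge2$ and $\Gamma>0$, the right-hand side equals the supremum of $\SA/\PH$ over all such instances. It is also the supremum over instances that satisfy Assumption~\ref{ass:prop} with unrestricted $\alpha$.
\end{theorem}

For $\Gamma\le(m+1)/2$, the bound is $1+(1-1/m)\max\{1,\Gamma\}$. As the budget grows further, it alternates between constant and increasing pieces and tends to $m$. Table~\ref{tab:values} gives some values.

\begin{table}[ht]
\centering
\caption{The exact worst-case ratio $\SA/\PH$ under budgeted uncertainty}\label{tab:values}
\medskip
\begin{tabular}{cccccc}\hline
 & $\Gamma\le1$ & $\Gamma=2$ & $\Gamma=3$ & $\Gamma=4$ & $\Gamma=5$\\ \hline
$m=2$ & $3/2$ & $7/4$ & $7/4$ & $11/6$ & $11/6$\\
$m=3$ & $5/3$ & $7/3$ & $7/3$ & $7/3$ & $23/9$\\
$m=5$ & $9/5$ & $13/5$ & $17/5$ & $17/5$ & $17/5$\\ \hline
\end{tabular}
\end{table}

\subsection{Extension to precedence and resource constraints}\label{sec:prec}

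\citet{cohen2021} name job shops and resource-constrained projects as directions for further work. In these problems, a static plan is a partial order $\sigma$ on the tasks, and each task starts once its predecessors in $\sigma$ have finished. The makespan $C(\sigma,d)$ is the largest value of $d(S)$ over the chains $S$ of $\sigma$. The \emph{width} of $\sigma$ is the largest number of pairwise incomparable tasks.

\begin{corollary}\label{cor:prec}
Let Assumption~\ref{ass:convex} hold, and let $\rho$ and $d^*$ be as in Theorem~\ref{thm:convex}. Every partial order $\sigma$ of width at most $m$ satisfies $\max_{d\in U}C(\sigma,d)\le\rho\,C(\sigma,d^*)$. Hence, for every nonempty family $\Sigma$ of such orders,
\[
\min_{\sigma\in\Sigma}\max_{d\in U}C(\sigma,d)\le\rho\,\max_{d\in U}\min_{\sigma\in\Sigma}C(\sigma,d).
\]
\end{corollary}

Fixing a sequence on each of $m$ machines gives an order of width at most $m$. The corollary therefore covers identical machines with precedence or eligibility constraints. It also covers job shops, flow shops and open shops, with the operations as tasks. For a resource-constrained project, $\Sigma$ consists of the extensions of the precedence relation in which every set of pairwise incomparable tasks respects the resource limits. There, $m$ is any upper bound on the number of tasks that can run together.

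\section{Managerial insights}\label{sec:insights}

First, the possible benefit of adaptivity can be assessed before any schedule is computed. On two machines, with a convex uncertainty set and overruns of at most $50\%$, the best static promise exceeds the best adaptive one by at most $20\%$. With overruns of up to $100\%$, the excess is at most one third. These figures do not depend on the number of tasks or on their nominal lengths.

Second, a scheduler who must commit to a static plan can obtain these guarantees with deterministic scheduling software. It is enough to compute $d^*$ and to optimize for it.

Third, the largest possible gains do not require an optimal adaptive policy. On the extremal instances of Proposition~\ref{prop:tight}, every non-idling policy asymptotically collects the whole gain.

\section{Future research}\label{sec:future}

Our results leave the following questions open.
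\begin{enumerate}
\item Theorem~\ref{thm:convex} is exact for fixed $(m,\alpha)$, and Theorem~\ref{thm:budget} for fixed $(m,\Gamma)$. In both cases the extremal instances have many tasks. We do not know the exact ratio when $\alpha$ and $\Gamma$ are both fixed, or when $n$ is fixed.
\item For finite scenario sets, the ratio can exceed $\rho$. We do not know its exact dependence on $m$ and $\alpha$.
\end{enumerate}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Convex uncertainty sets}

The following inequality underlies Theorems~\ref{thm:convex} and~\ref{thm:two}.

\begin{lemma}\label{lem:scenario}
Let Assumption~\ref{ass:convex} hold, let $\lambda>0$ and $s\in\mathbb R$, and let $v$ be given by \eqref{eq:scenario}. Put
\[
\psi(x)=\max\{0,\ x(1+s-\lambda x),\ x+s-\lambda x\}.
\]
Then, for every $u\in Z$ and $S\subseteq[n]$,
\[
\sum_{i\in S}a_i(u_i+s-\lambda v_i)\le\sum_{i=1}^n a_i\psi(v_i).
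\]
\end{lemma}

\begin{proof}
Note that $\omega(x)=(1+s-\lambda x)^+-(s-\lambda x)^+$. For fixed $x$, the convex function $\xi\mapsto(\xi+s-\lambda x)^+$ lies below its chord on $[0,1]$. Hence, for $\xi\in[0,1]$,
\[
(\xi+s-\lambda x)^+\le(s-\lambda x)^++\xi\,\omega(x)
=\big[(s-\lambda x)^++x\,\omega(x)\big]+\omega(x)(\xi-x).
\]
The bracket equals $x+s-\lambda x$ if $s-\lambda x\ge0$. It equals $x(1+s-\lambda x)$ if $-1\le s-\lambda x<0$, and it is zero otherwise. In each case it is at most $\psi(x)$. Take $\xi=u_i$ and $x=v_i$, multiply by $a_i$, and sum:
\[
\sum_{i=1}^n a_i(u_i+s-\lambda v_i)^+\le\sum_{i=1}^n a_i\psi(v_i)+\sum_{i=1}^n a_i\,\omega(v_i)(u_i-v_i).
\]
The last sum is the derivative at $v$, in the direction $u-v$, of the continuously differentiable objective in \eqref{eq:scenario}. It is nonpositive, since $v$ is a maximizer and $Z$ is convex. The left-hand side is at least the sum over $S$ in the statement.
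\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The function $\phi(p)=(1+\alpha)p/(1+\alpha p)$ is concave on $[0,1]$, and $\phi'(1/m)=\lambda$. Its tangent at $1/m$ gives
\[
\phi(p)-\lambda p\le\mu\quad\text{for all }p\in[0,1],\qquad\text{where }\mu=\phi(1/m)-\lambda/m.
\]
Taking $p=0$ shows that $\mu\ge0$. Also, $\lambda+m\mu=m\,\phi(1/m)=\rho$.

Let $x\in[0,1]$. Since $\alpha s=1-\lambda$, we have
\begin{align*}
\alpha x(1+s-\lambda x)&=(1+\alpha x)\big(\phi(x)-\lambda x\big),\\
\alpha(x+s-\lambda x)&=(1+\alpha x)\big(\phi(1)-\lambda\big).
\end{align*}
Therefore $\alpha\psi(x)\le\mu(1+\alpha x)$, and so $\alpha a_i\psi(v_i)\le\mu d^*_i$. If $d_i=a_i(1+\alpha u_i)$, then $d_i-\lambda d^*_i=\alpha a_i(u_i+s-\lambda v_i)$. Lemma~\ref{lem:scenario} now yields
\begin{equation}\label{eq:key}
f(S)\le\lambda\,d^*(S)+\mu\,d^*([n])\qquad\text{for all }S\subseteq[n].
\end{equation}
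For any allocation $J$, we have $d^*(J_j)\le C(J,d^*)$ and $d^*([n])\le m\,C(J,d^*)$. Thus, for every machine $j$,
\[
f(J_j)\le(\lambda+m\mu)\,C(J,d^*)=\rho\,C(J,d^*).
\]
Choosing $J$ optimal for $d^*$ gives $\SA\le\rho\,\OPT(d^*)\le\rho\,\PH$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Put $\gamma'=\max\{\gamma,1/m\}$. As in \citet{cohen2021}, a nominally optimal allocation gives $\SA\le(1+\alpha)\OPT(a)$, and the scenario $(1+\alpha\gamma)a$ gives $\PH\ge(1+\alpha\gamma)\OPT(a)$. Together with Theorem~\ref{thm:convex}, this shows that $\SA/\PH\le(1+\alpha)/(1+\alpha\gamma')$.

For the converse, let $k$ be a positive integer, $n=\max\{mk,\lceil k/\gamma\rceil\}$ and $\Gamma=\gamma n$. Then $k\le\Gamma\le mk\gamma'+1$. Give $mk$ tasks nominal duration $1$, and give any remaining tasks nominal duration $1/n$. Every allocation places $k$ unit tasks on some machine, so $\SA\ge(1+\alpha)k$. In every scenario, the total duration is at most $mk+1+\alpha(mk\gamma'+1)$, and each task takes at most $1+\alpha$. By \eqref{eq:graham},
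\[
\PH\le\AR\le\SL\le\RH\le k(1+\alpha\gamma')+2(1+\alpha).
\]
Letting $k\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prec}]
Tasks that run at the same time are incomparable in $\sigma$, so at most $m$ of them run together. Hence $d^*([n])\le m\,C(\sigma,d^*)$. Every chain $S$ has $d^*(S)\le C(\sigma,d^*)$, and so \eqref{eq:key} gives $f(S)\le\rho\,C(\sigma,d^*)$. Maximizing over chains proves the first claim. The second follows by choosing $\sigma\in\Sigma$ optimal for $d^*$.
\end{proof}

\subsection{Two machines}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Scale the durations so that $\OPT(a)=1$. Then $a([n])\le2$. The allocation $(J_1,J_2)$ has worst-case makespan at most $1+\alpha\theta$, and $a\in U$. Hence $\SA=1+\alpha t$ for some $t\in[0,\theta]$. The scenario $(1+\alpha\Gamma/n)a$ gives $\PH\ge1+\alpha\Gamma/n$, which proves the bound with $\Gamma/n$.

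For the other term, we first show that
\begin{equation}\label{eq:ph}
\PH\ge1+\frac{\alpha t^2}{1+t}.
\end{equation}
This is clear if $t=0$, so let $0<t\le1$.

\emph{Case 1: some set $S$ has $a(S)\ge1$ and $f(S^c)\ge\SA$.} Then \eqref{eq:volume} gives
\[
2\,\PH\ge f([n])\ge a(S)+f(S^c)\ge2+\alpha t.
\]
Since $t/2\ge t^2/(1+t)$, inequality \eqref{eq:ph} follows.

\emph{Case 2: there is no such set.} Define $v$ and $d^*$ by \eqref{eq:scenario} with
\[
s=\frac{t}{2+t},\qquad\lambda=\frac{(1+s)^2}{4s}=\frac{(1+t)^2}{t(2+t)}\ge1 .
\]
For $x\in[0,1]$, we have $x(1+s-\lambda x)\le(1+s)^2/(4\lambda)=s$ and $x+s-\lambda x\le s$. Thus $\psi(x)\le s$. Lemma~\ref{lem:scenario} gives $\sum_{i\in S}a_iu_i\le\lambda\sum_{i\in S}a_iv_i+s\,a(S^c)$ for all $u\in Z$ and all $S$. Equivalently,
\begin{equation}\label{eq:dev}
f(S)-a(S)\le\lambda\big(d^*(S)-a(S)\big)+\alpha s\,a(S^c).
\end{equation}
Let $(S,S^c)$ be optimal for $d^*$, labeled so that $a(S)\ge1$. Then $a(S^c)\le1$. By the case assumption, $f(S^c)<\SA$, so $f(S)\ge\SA=1+\alpha t$. Using \eqref{eq:dev} and $\lambda\ge1$, we obtain
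\[
\PH\ge d^*(S)\ge\Big(1-\frac1\lambda\Big)a(S)+\frac{f(S)-\alpha s}{\lambda}
\ge1+\frac{\alpha(t-s)}{\lambda}=1+\frac{\alpha t^2}{1+t}.
\]
This proves \eqref{eq:ph}.

It remains to pass from $t$ to $\theta$. Put $R=\SA/\PH$ and
\[
G(x)=1+\alpha x-R\Big(1+\frac{\alpha x^2}{1+x}\Big).
\]
The function $G$ is concave on $[0,1]$, because $x^2/(1+x)$ is convex. We have $G(t)\ge0$ by \eqref{eq:ph}, and $G(1)\ge0$ by Theorem~\ref{thm:convex}. Since $t\le\theta\le1$, it follows that $G(\theta)\ge0$, which is the required bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:theta}]
Write $\theta=k/N$ with integers $1\le k<N$. Choose a prime $q>N$ with $(N-k+1)/q\le k/(N+k)$. For $\eta\in[0,1)$, take $N+k$ tasks of nominal duration $1$ and $q$ small tasks of nominal duration $\delta=(N-k+\eta)/q$. Thus $\delta\le k/(N+k)$. Let $\Gamma=k$.

Call an allocation \emph{special} if one machine receives exactly $k$ unit tasks and all the small tasks. Its nominal loads are $N+\eta$ and $N$. When $\eta=0$, a machine with $i$ unit tasks and $j$ small tasks has load $N$ only if $q$ divides $j(N-k)$. This forces $(i,j)=(N,0)$ or $(i,j)=(k,q)$, so only the special allocations are perfectly balanced.

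By continuity, for all small $\eta>0$, every other allocation has nominal makespan greater than $N+\eta$. Fix such an $\eta$. The nominal optima are then exactly the special allocations. For each of them, the parameter in Theorem~\ref{thm:two} equals $\max\{k/N,k/(N+\eta)\}=\theta$.

Let $\alpha>0$ be so small that $\alpha k\le\eta$ and that every non-special allocation has nominal makespan at least $N+\eta+\alpha k$. Then $\SA=N+\eta+\alpha k$. In a special allocation, the machine with the small tasks determines the makespan in every scenario. Choose its $k$ unit tasks uniformly at random. For each $u\in Z_\Gamma$, the expected makespan is
\[
N+\eta+\alpha\Big(\frac{k}{N+k}\sum_{i\text{ unit}}u_i+\delta\sum_{i\text{ small}}u_i\Big)\le N+\eta+\frac{\alpha k^2}{N+k}.
\]
The right-hand side is therefore an upper bound on $\PH$. As $\alpha\to0$,
\[
\frac{\SA}{\PH}\ge1+\alpha\,\frac{N}{N+\eta}\Big(\theta-\frac{\theta^2}{1+\theta}\Big)-O(\alpha^2),
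\qquad
\frac{1+\alpha\theta}{1+\alpha h}=1+\alpha(\theta-h)+O(\alpha^2).
\]
Since $h>\theta^2/(1+\theta)$, the claim follows by choosing first $\eta$ and then $\alpha$ small enough.
\end{proof}

\subsection{General budgeted uncertainty sets}

Throughout this section, $c=c(m,\Gamma)$. The next lemma is used only for tightness. It follows from the results of \citet{li2023}, and we give a direct proof.

\begin{lemma}\label{lem:hill}
Every $u\in Z_\Gamma$ satisfies $\OPT(u)\le P$, where
\[
P=\frac{\Gamma}{c}=\max_{K\ge0}\ (K+1)\min\Big\{1,\frac{\Gamma}{Km+1}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $L\ge0$ be the least integer with $Lm+1>\Gamma$. Taking $K=L$ gives $P\ge(L+1)\Gamma/(Lm+1)$. We also have $P\ge L$, by taking $K=L-1$ if $L\ge1$.

Assign the tasks in nonincreasing order of $u_i$, each to a least loaded machine. Let a task that finishes last have length $x$ and starting time $t$. Then $mt+x\le\Gamma$. If fewer than $L$ tasks precede it on its machine, then $t+x\le L\le P$. Otherwise $t\ge Lx$, which is equivalent to $(Lm+1)(t+x)\le(L+1)(mt+x)$. In that case, $t+x\le(L+1)\Gamma/(Lm+1)\le P$.
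\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
We prove the upper bound in Steps 1--5 and tightness in Step~6.

\medskip\noindent\emph{Step 1: Normalization.} Scale the durations so that $\PH=1$, and put $T=1+(1-1/m)c\ge2-1/m$. If $\Gamma<1$, replacing $(b,\Gamma)$ by $(\Gamma b,1)$ changes neither $U$ nor $c$. We may therefore assume that $\Gamma\ge1$.

Let $K$ be the smallest integer with $c_K=c$, and put
\[
N=Km+1,\qquad y=\frac1{K+1},\qquad\text{so that}\quad c=y\max\{\Gamma,N\}.
\]
By adding tasks with $a_i=b_i=0$, we may assume that $n\ge N$.

Suppose that $\Gamma<Km$. Then $K\ge1$ and $c=Ny$. The choice of $K$ gives $c_{K-1}>Ny$, while $((K-1)m+1)/K<Ny$. Hence $\Gamma/K>Ny$. We record the consequences:
\begin{equation}\label{eq:range}
\Gamma<Km\quad\Longrightarrow\quad c=Ny\ge\frac{m+1}{2},\qquad\Gamma>KNy\ge\frac N2,\qquad\Gamma>(K-1)m+1 .
\end{equation}

\medskip\noindent\emph{Step 2: The tasks that are allocated first.} Define
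\[
r_i=\inf\{x\in[0,1]:a_i+b_ix>y\},
\]
with $r_i=\infty$ if the set is empty. A finite $r_i$ is less than $1$. We claim that
\begin{equation}\label{eq:cost}
\sum_{i\in S}r_i\ge\Gamma\qquad\text{whenever }|S|=N .
\end{equation}
Otherwise, spending slightly more than $r_i$ on each $i\in S$ would give a scenario with $Km+1$ tasks longer than $y$. In any allocation, $K+1$ of them share a machine, which contradicts $\PH=1$.

Let $V$ consist of $Km$ tasks with the smallest values of $r_i$. For $k\notin V$, put $z_k=\min\{r_k,1\}$. Applying \eqref{eq:cost} to $V\cup\{k\}$ gives $r_k\ge\Gamma/N>0$. It follows that $a_k+b_kz_k\le y$. Since $z_k\le1$, we obtain
\begin{equation}\label{eq:light}
a_k+Xb_k\le\frac{X}{z_k}(a_k+z_kb_k)\le\frac{Xy}{z_k}\qquad\text{for all }X\ge1 .
\end{equation}
As $z_k\ge\min\{1,\Gamma/N\}$, the choice $X=\Gamma$ gives
\begin{equation}\label{eq:light2}
a_k+\Gamma b_k\le c .
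\end{equation}

\medskip\noindent\emph{Step 3: Allocating $V$.} If $K=0$, then $V$ is empty. Otherwise, consider the scenario with $u_i=\min\{1,\Gamma/(Km)\}$ on $V$ and $u_i=0$ elsewhere. Restrict an optimal allocation for this scenario to $V$, and call the parts $J_1,\dots,J_m$. Each part has load at most $1$ in that scenario, so
\[
f(J_j)\le a(J_j)+b(J_j)\le\max\{1,Km/\Gamma\}.
\]
If $\Gamma<Km$, then \eqref{eq:range} gives $Km/\Gamma<m/c\le2m/(m+1)\le2-1/m$. In all cases, $f(J_j)\le T$ for every $j$.

\medskip\noindent\emph{Step 4: Inserting the other tasks.} Take the tasks outside $V$ in nondecreasing order of $b_i$. Let $J_1,\dots,J_m$ be the current parts, and let $k$ be the next task. We show that
\begin{equation}\label{eq:goal}
\sum_{j=1}^m f(J_j\cup\{k\})\le m+(m-1)c=mT .
\end{equation}
Some machine can then receive $k$ and keep its worst-case load at most $T$. By induction, $\SA\le T$.

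For $\tau\ge0$, let $\nu_S(\tau)=|\{i\in S:b_i>\tau\}|$. The worst scenario for $S$ spends the budget on the largest deviations, so
\[
f(S)=a(S)+\int_0^\infty\min\{\Gamma,\nu_S(\tau)\}\,d\tau .
\]
With $Q=J_1\cup\dots\cup J_m\cup\{k\}$, this gives
\[
\sum_{j}f(J_j\cup\{k\})-f(Q)=(m-1)a_k+\int_0^\infty\Big[\sum_j\min\{\Gamma,\nu_{J_j\cup\{k\}}(\tau)\}-\min\{\Gamma,\nu_Q(\tau)\}\Big]d\tau .
\]
The integrand is always at most $(m-1)\Gamma$, because $J_1\cup\{k\}\subseteq Q$. For $\tau\ge b_k$, the insertion order ensures that only tasks of $V$ are counted, each on one machine. The integrand is then at most $(\nu_V(\tau)-\Gamma)^+$. Since $f(Q)\le m$ by \eqref{eq:volume},
\begin{equation}\label{eq:sum}
\sum_jf(J_j\cup\{k\})\le m+(m-1)(a_k+\Gamma b_k)+I,\qquad I=\int_{b_k}^\infty(\nu_V(\tau)-\Gamma)^+\,d\tau .
\end{equation}
If $I=0$, then \eqref{eq:goal} follows from \eqref{eq:light2}.

\medskip\noindent\emph{Step 5: The case $I>0$.} Put $g=\lfloor\Gamma\rfloor+1$. Since $I>0$, we have $\Gamma<g\le|V|=Km$, so \eqref{eq:range} applies. Moreover, the $g$-th largest deviation $\beta$ in $V$ exceeds $b_k$. Define
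\[
\varepsilon=\frac{Km-\Gamma}{m-1}>0,\qquad w=\frac y\beta,\qquad z=z_k .
\]
The integrand of $I$ is at most $Km-\Gamma$, and it vanishes for $\tau\ge\beta$. Hence $I\le(m-1)\varepsilon(\beta-b_k)$.

We need two estimates. The inequality $\Gamma>KNy$ gives $\varepsilon<Ky$, and therefore
\[
\Gamma-\varepsilon>Ky(N-1)=\frac{K^2m}{K+1}\ge1 .
\]
Next, $(K-1)m+1<\Gamma<g$, so some scenario has $(K-1)m+1$ tasks of length at least $\beta$. In any allocation, $K$ of them share a machine. Thus $K\beta\le1$, that is, $w\ge Ky$. Together, these estimates give
\begin{equation}\label{eq:compare}
\frac{\varepsilon}{w}\le1\le\frac{\Gamma-\varepsilon}{z}.
\end{equation}

Applying \eqref{eq:light} with $X=\Gamma-\varepsilon$, we get
\[
a_k+\Gamma b_k+\frac{I}{m-1}\le\varepsilon\beta+a_k+(\Gamma-\varepsilon)b_k\le yD,
\qquad\text{where }D=\frac{\varepsilon}{w}+\frac{\Gamma-\varepsilon}{z}.
\]
By \eqref{eq:sum} and $c=Ny$, it suffices to prove that $D\le N$. Put $z_0=\Gamma/N$, so that $z_0<1$ and $z\ge z_0$. There are three cases.
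\begin{itemize}
\item If $z=1$, then $D\le1+\Gamma<N$ by \eqref{eq:compare}.
\item If $w\ge z_0$, then $D\le\Gamma/z_0=N$.
\item Otherwise, $z=r_k<1$ and $w<z_0$. The $g$ tasks of $V$ with the largest deviations have $b_i\ge\beta$, and hence $r_i\le w$. The other $N-g$ tasks of $V\cup\{k\}$ have $r_i\le z$. By \eqref{eq:cost}, $gw+(N-g)z\ge Nz_0$, that is,
\[
(N-g)(z-z_0)\ge g(z_0-w).
\]
Since $N>g>\Gamma>N/2$, it follows that $z-z_0\ge z_0-w>0$. Now \eqref{eq:compare} gives
\[
z_0(D-N)=\frac{\varepsilon}{w}(z_0-w)-\frac{\Gamma-\varepsilon}{z}(z-z_0)\le0 .
\]
\end{itemize}
This proves \eqref{eq:goal}, and with it the upper bound.

\medskip\noindent\emph{Step 6: Tightness.} Let $\Gamma>0$ be arbitrary. Put $P=\Gamma/c$ and $A=mP-\Gamma$, which is positive because $c<m$. Take $n\ge m\Gamma$ tasks with $a_i=A/n$ and $b_i=1$. Assumption~\ref{ass:prop} holds with $\alpha=n/A$. Every allocation has a machine with at least $n/m\ge\Gamma$ tasks, so
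\[
\SA\ge\frac Am+\Gamma=P+\Big(1-\frac1m\Big)\Gamma .
\]

To bound $\PH$, fix $u\in Z_\Gamma$. At most $\Gamma\sqrt n$ tasks have $u_i\ge1/\sqrt n$, and their nominal durations sum to at most $A\Gamma/\sqrt n$. By Lemma~\ref{lem:hill}, they can be allocated with makespan at most $P+A\Gamma/\sqrt n$. Add the other tasks one at a time, each to a least loaded machine. Each of them starts by time $(A+\Gamma)/m=P$ and takes at most $1/\sqrt n+A/n$. Therefore
\[
\PH\le P+\frac{A\Gamma+1}{\sqrt n}+\frac An .
\]
As $n\to\infty$, the resulting lower bound on $\SA/\PH$ tends to $1+(1-1/m)\Gamma/P=1+(1-1/m)c$.
\end{proof}

\end{document}
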